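# The Price of Not Knowing When to Stop in Density Estimation with Nonlinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on $\mathbb R^p$ is estimated sequentially, with $L_1$ loss and a cost $c$ per observation. Given nested models indexed by their size $k$, we compare the risk with the minimum over $k$ and $n$ of the approximation error plus $\sqrt{k/n}+cn$. For models on the line whose members cross $O(k)$ times, such as free-knot splines and normal mixtures, one stopping rule attains this minimum within a constant factor at every density. In any fixed dimension, a power of $\log(2/c)$ suffices for axis-parallel decision trees and for normal mixtures with diagonal covariances. For normal mixtures with unrestricted covariances and $p\ge2$, the best worst-case factor is $c^{-1/12}$ up to logarithms, and a fixed sample size attains it.

## §1. Introduction

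Let $X_1,X_2,\dots$ be independent observations from an unknown density $f$ on $\mathbb R^p$. A sequential procedure consists of a stopping time $N$ and an estimator $\hat f$ computed from $X_1,\dots,X_N$. Randomization is allowed.

Sequential kernel estimators were studied by Davies and Wegman [8], Carroll [5] and Stute [24]. Isogai [17] proved asymptotic normality of a recursive estimator when the normalized sample size converges in probability to a positive random variable. Martinsek [22] and Kundu and Martinsek [21] gave rules for reaching a prescribed global error. The efficiency results in this literature rest on smoothness conditions specified in advance.

The underlying question is how much data to collect when little is known about $f$. Suppose, for example, that lifetimes are obtained by destructive testing and are fitted by a mixture with an unknown number of components. A good fit to the present sample does not show that the error is small, because $f$ may have finer structure that has not yet appeared. But the experimenter only needs to know whether looking for that structure is worth the cost. Following Robbins [23], we therefore use the risk

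$$r_c(f)=E\|\hat f-f\|+c\,EN,\qquad 0<c\le1, \tag{1.1}$$

where $\|\cdot\|$ is the $L_1$ norm.

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be nonempty classes of densities, called a *sieve*, and put $b_k(f)=\inf_{g\in\mathcal F_k}\|f-g\|$. For the usual sieves with $O(k)$ parameters, $n$ observations give an error of order $b_k(f)+\sqrt{k/n}$, sometimes with extra logarithms. See Yatracos [25], Devroye and Lugosi [9], Chan et al. [6], Acharya et al. [1] and Ashtiani et al. [2]. Someone who knew $f$ would choose $k$ and $n$ to minimize this bound plus $cn$. The minimum lies between $W_c(f)$ and $3W_c(f)$, where

$$W_c(f)=\inf_{k\ge1}\{b_k(f)+(ck)^{1/3}\}. \tag{1.2}$$

In this paper we ask whether (1.2) can be attained with no assumption on $f$. The answer depends on the geometry of the sieve. It can be attained within a constant factor for sieves on the line with $O(k)$ crossings, and within logarithmic factors for axis-parallel sieves in fixed dimension. It cannot be attained for general normal mixtures in dimension $p\geq2$, and there we find the exact exponent of the loss. We know of no earlier results of this kind for nonlinear sieves.

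## §2. Main results

We identify a density with its measure and write $f(B)=\int_Bf$. An *ordering* is a measurable map $T:\mathbb R^p\to\mathbb R$ whose level sets are Lebesgue null. Let $\mathcal A_m^T$ consist of the inverse images under $T$ of unions of at most $m$ intervals, and put

$$\Delta_m^T(\mu,\nu)=\sup_{B\in\mathcal A_m^T}|\mu(B)-\nu(B)|.$$

A *box* is a product of $p$ intervals. We use one of two conditions on the sieve.

**Condition C.** There are an ordering $T$ and an integer $D$ such that $\|g-h\|\le4\Delta^T_{Dk}(g,h)$ for all $k$ and all $g,h\in\mathcal F_k$.

On the line this holds with $T(x)=x$ whenever $\{g>h\}$ is, up to a null set, a union of at most $Dk$ intervals.

**Condition P.** There is an integer $D$ with the following property. For every $\epsilon\in(0,1]$, each $g\in\mathcal F_k$ is within $\epsilon$ in $L_1$ of a sum of at most $Dk$ functions $\pi1_R$, where $R$ is a bounded box and $\pi$ is a polynomial of degree at most $D\log(2/\epsilon)$ in each variable.

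**Examples satisfying Condition C**

1. *Free-knot splines of free degree, $p=1$.* Let $\mathcal F_k$ consist of the densities made of $m$ polynomial pieces of degree at most $d$, for any $m,d$ with $m(d+1)\le k$. Take $g,h$ of types $(m,d)$ and $(m',d')$ with $d\ge d'$. Between consecutive knots, $g-h$ has at most $d'+1$ more isolated zeros than $g^{(d'+1)}$, by Rolle's theorem. Hence $\{g>h\}$ consists of at most $2(m+m')(d'+2)+md\le9k$ intervals.

2. *Mixtures of at most $k$ normal densities, $p=1$.* A nontrivial linear combination of $m$ normal densities with distinct variances has at most $2(m-1)$ zeros (Kalai, Moitra and Valiant [18]). Thus $D=4$ works. The case of equal variances follows by continuity.

3. *Adaptive dyadic partitions, any $p$.* Let $\mathcal F_k$ consist of the densities that are polynomials of degree at most a fixed $d$ on the cells of a partition of $[0,1)^p$ into at most $k$ dyadic cubes. Let $T$ interlace binary digits on $[0,1)^p$ and equal $2+|x|$ elsewhere. Dyadic cubes are then inverse images of intervals. Two such partitions have a common refinement with at most $2k$ cubes. Cutting each into a sufficiently large fixed number of equal dyadic subcubes $Q$ gives $\|g-h\|\le2\sum_Q|g(Q)-h(Q)|$, which implies Condition C.

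**Examples satisfying Condition P**

4. Mixtures of $k$ uniform densities on boxes. These include all histograms given by axis-parallel decision trees with $k$ leaves.

5. Mixtures of $k$ normal densities with diagonal covariances. Truncate each factor at $O(\sqrt{\log(2/\epsilon)})$ standard deviations and use its Taylor polynomial.

**Definition.** The *price of stopping* for a sieve is

$$\rho(c)=\inf_{(N,\hat f)}\ \sup_f\ \frac{r_c(f)}{W_c(f)},$$

where the supremum is over all densities on $\mathbb R^p$.

Throughout, $L=\log(2/c)$. We now state the theorems.

**Theorem 1.** *Under Condition C there is a constant $C$, depending only on $D$, such that the procedure of §3 satisfies*

$$E\|\hat f-f\|+c\,EN\le C\inf_{k\ge1}\{b_k(f)+(ck)^{1/3}\}$$

*for every density $f$ and every $c\in(0,1]$.*

**Theorem 2.** *Under Condition P, $\rho(c)\le CL^{10p}$ for $c\in(0,1]$, where $C$ depends only on $p$ and $D$.*

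**Theorem 3.** *Let $p\ge2$, and let $\mathcal F_k$ consist of all mixtures of at most $k$ normal densities. There are positive constants $\gamma,C$, depending only on $p$, such that for all sufficiently small $c$,*

$$\gamma\,c^{-1/12}L^{-1/4}\le\rho(c)\le C\,c^{-1/12}L^{C}.$$

*The upper bound is attained with the fixed sample size $2\lceil c^{-3/4}\rceil$.*

**Remark.** For normal mixtures, $\log\rho(c)/\log(1/c)$ thus has upper limit at most $0$ on the line and for diagonal covariances, and limit $1/12$ for unrestricted covariances when $p\ge2$. The fixed-sample error bounds agree up to logarithms in all three cases, so the loss comes from the choice of $N$. We do not determine the best logarithmic factors in Theorems 2 and 3.

As an application, one rule is rate optimal over many classes at once.

**Corollary.** *Use the sieve of Example 1. Let $\mathcal G$ be a class of densities on which $b_k(f)\le Ak^{-s}$ for all $k$, where $s>0$. The procedure of Theorem 1, which does not depend on $\mathcal G$, satisfies $\sup_{\mathcal G}r_c=O(c^{s/(3s+1)})$.*

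*Suppose also that, for some $\gamma>0$ and all $n$, every estimator based on $n$ observations has error at least $\gamma n^{-s/(2s+1)}$ with probability at least $\gamma$ at some $f\in\mathcal G$. Then no sequential procedure has maximum risk of smaller order.*

*Proof.* For the first statement take $k=\lceil c^{-1/(3s+1)}\rceil$. For the second, truncate a given procedure at $n=\lceil c^{-(2s+1)/(3s+1)}\rceil$. At some $f\in\mathcal G$, with probability at least $\gamma$, either $N>n$ or the error is at least $\gamma n^{-s/(2s+1)}$. ∎

This covers Hölder balls on $[0,1]$ of every order $s$, bounded monotone densities on $[0,1]$ ($s=1$), and all log-concave densities on the line ($s=2$, by [12]). The lower bounds come from the usual hypercube arguments [9, Ch. 15].

## §3. Stopping rules

We recall the earlier rules and then define ours.

**1. Fixed width.** Carroll [5] and Isogai (see [17]) stop at the first $n\ge n_0$ with $nh_n^p\ge(b/d)^2f_n(x)$, where $f_n$ is a kernel estimator with bandwidth $h_n$ and $b$ is a constant. This gives an asymptotic confidence interval of width $2d$ for $f(x)$ when smoothness makes the bias negligible. Stute [24] has a related rule.

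**2. Assigned risk.** The rules of [21] and [22] estimate the constants in an asymptotic formula for the error. Efromovich [14] showed that sharp sequential estimation with assigned risk, for a Sobolev function of unknown order, requires that order to be known within a factor of two.

**3. Stability.** Davies and Wegman [8] stop when two successive estimates are close. This needs no model, but closeness of two estimates does not exclude a later improvement.

**4. The present rule.** We stop when no resolution shows an improvement large enough to pay for itself. Rounding $c$ down to a power of $8$ costs at most a factor $8$ in Theorems 1 and 2, so let $c=8^{-\ell}$. For $j=0,\dots,\ell$ put

$$k_j=8^j,\quad n_j=2^{2\ell+j},\quad \varepsilon_j=2^{j-\ell},\qquad\text{so that}\quad cn_j=(ck_j)^{1/3}=\sqrt{k_j/n_j}=\varepsilon_j. \tag{3.1}$$

At stage $j$ we draw three new samples, each of size $n=n_j$.

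Let $\mu_j$ be the empirical measure of the first sample. Choose $g_j\in\mathcal F_{k_j}$ to minimize $\Delta^T_{Dk_j}(\cdot,\mu_j)$ within $\varepsilon_j$. Searching a countable dense subset makes the choice measurable.

The other two samples are used to test $g=g_j$. Let $G$ be the distribution function of $T(X)$ under $g$. It is continuous, so $G(T(X))$ is uniform under $g$. Let $P$ be the law of $G(T(X))$ under $f$, and let $P',P''$ be its empirical versions from the second and third samples. Let $\mathcal D_i$ be the dyadic partition of $[0,1]$ into $2^i$ intervals. For a dyadic interval $I$, of level $i(I)$, put

$$\delta_I=|I|-P(I),\qquad \delta_I'=|I|-P'(I),\qquad \delta_I''=|I|-P''(I).$$

For $3j\le i\le3\ell$ put

$$\sigma_i=\max\{(2^in)^{-1/2},\,1/n\},\qquad \tau_i=2^{(i-3j)/4}(2^in)^{-1/2},\qquad w_i=1+\min(i-3j,\,3\ell-i).$$

With $\psi(z)=\max(-1,\min(1,z))$, define

$$S_i=\sum_{I\in\mathcal D_i}\psi\Big(\frac{\delta_I'}{4\sigma_i}\Big)\delta_I'',\qquad H=\max_{\mathcal I}\sum_{I\in\mathcal I}(\delta_I'-\tau_{i(I)}). \tag{3.2}$$

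Here $\mathcal I$ runs over all families, possibly empty, of disjoint dyadic intervals of levels $3j,\dots,3\ell$. The test statistic is

$$\Lambda_j=\Lambda(g_j,T)=\max\{H,\ \max_iS_i/w_i\}. \tag{3.3}$$

For a constant $K$ fixed in §4, we stop at stage

$$J=\text{the first }j\text{ such that }\Lambda_j\le2K\varepsilon_j\text{ or }j=\ell, \tag{3.4}$$

and report $\hat f=g_J$. Note that $N\le6n_J$.

Several ingredients come from elsewhere. The fit is the minimum distance estimate of [25] and [9]. The quantile transform followed by dyadic partitions is used by Diakonikolas, Kane and Nikishkin [10], and for boxes in [11], to test an exact null hypothesis at a given $k$. Split-sample sign statistics like $S_i$ appear in [15]. Tests that tolerate an inexact null are studied in [4] and [19]. Kong and Valiant [20] showed that the benefit of a model can be assessed before the model can be learned. Here we need a tolerant test that works for all $k$ at once with no logarithmic loss, and Lemmas 1–3 provide it.

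## §4. Proofs of the theorems

The letters $C,\gamma$ denote positive constants that depend at most on $p$ and $D$ and may change from line to line. In Lemmas 1–3 they are absolute. We use three standard facts [9, Ch. 2–4]. If changing one of $n$ independent arguments changes a function $F$ by at most $a$, then $\operatorname{Var}F\le na^2$ and $\Pr(F>EF+t)\le e^{-2t^2/(na^2)}$. Over a class of sets of VC dimension $V$, the expected uniform deviation of an empirical measure is at most $C\sqrt{V/n}$.

In Lemmas 1–3 we fix a stage $j$, a density $g$ and an ordering $T$. We write $n=n_j$ and $\varepsilon=\varepsilon_j$, and expectations refer to the two test samples.

**Lemma 1.** *We have $\operatorname{Var}S_i\le9/n$ and $0\le ES_i\le\|f-g\|$. For every $\mathcal I\subset\mathcal D_i$,*

$$\sum_{I\in\mathcal I}\delta_I\le6ES_i+(6|\mathcal I|\sigma_iES_i)^{1/2}. \tag{4.1}$$

*Proof.* Put $v=2^{-i}$, $\sigma=\sigma_i$ and $q(u)=E\psi((v-B/n)/(4\sigma))$, where $B$ is binomial $(n,u)$. Then $ES_i=\sum_Iq(P(I))\delta_I\le\sum_I|\delta_I|\le\|f-g\|$. Since $q$ is nonincreasing and $\sum_I\delta_I=0$,

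$$ES_i=\sum_Ie_I,\qquad e_I=\{q(P(I))-q(v)\}\delta_I\ge0.$$

With $M$ binomial $(n-1,u)$,

$$-q'(u)=nE\Big[\psi\Big(\frac{nv-M}{4n\sigma}\Big)-\psi\Big(\frac{nv-M-1}{4n\sigma}\Big)\Big].$$

Let $\max(0,v-\sigma)\le u\le v$. Then $\operatorname{Var}M\le nv\le n^2\sigma^2$, so $|M-EM|\le2n\sigma$ with probability at least $3/4$. Since $n\sigma\ge1$, both arguments of $\psi$ lie in $[-1,1]$ on that event. Hence $-q'(u)\ge3/(16\sigma)\ge1/(6\sigma)$.

It follows that $6e_I\ge\min(\delta_I,\delta_I^2/\sigma)$ when $\delta_I>0$. Thus $\delta_I\le6e_I+(6\sigma e_I)^{1/2}$ for every $I$, and the Cauchy–Schwarz inequality gives (4.1).

Given the second sample, $S_i$ has variance at most $1/n$ and mean $\sum_I\psi_I\delta_I$, where $\psi_I=\psi(\delta_I'/(4\sigma))$. The elementary inequality $|z_0|\,|\psi(z)-\psi(z_0)|\le2|z-z_0|$ gives

$$\delta_I^2\operatorname{Var}\psi_I\le4E(\delta_I'-\delta_I)^2\le4P(I)/n.$$

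The $\psi_I$ are nonincreasing functions of distinct multinomial counts, so their covariances are nonpositive. Splitting the sum according to the sign of $\delta_I$, we get $\operatorname{Var}\sum_I\psi_I\delta_I\le2\sum_I\delta_I^2\operatorname{Var}\psi_I\le8/n$. ∎

**Lemma 2.** *We have $\operatorname{Var}H\le1/n$ and $EH\le\|f-g\|+C\varepsilon$. For every family $\mathcal I$ allowed in (3.2),*

$$\sum_{I\in\mathcal I}\delta_I\le EH+\sum_{I\in\mathcal I}\tau_{i(I)}. \tag{4.2}$$

*Proof.* Inequality (4.2) follows by taking expectations in (3.2). One observation changes $H$ by at most $1/n$, which gives the variance bound. By a maximal coupling of each observation, it also gives $E_fH\le E_gH+\|f-g\|/2$.

Under $g$, the binomial lower tail bound gives $\Pr(\delta_I'>t)\le\exp(-2^int^2/2)$ for $I\in\mathcal D_i$. Put $d=i-3j$. Then

$$E_g(\delta_I'-\tau_i)_+\le(2^in)^{-1/2}\exp(-2^{d/2-1}).$$

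Since $2^i(2^in)^{-1/2}=2^{d/2}\varepsilon$, summing over all intervals yields

$$E_gH\le\varepsilon\sum_{d\ge0}2^{d/2}\exp(-2^{d/2-1})\le C\varepsilon.\qquad∎$$

Put $\bar\Lambda=\max\{EH,\max_iES_i/w_i\}$. Since $\sum_iw_i^{-2}\le\pi^2/3$, the two lemmas give

$$\bar\Lambda\le\|f-g\|+C\varepsilon,\qquad E(\Lambda-\bar\Lambda)^2\le C/n. \tag{4.3}$$

The next lemma is the main step. It controls the error at every complexity $k$, including those far too large to be fitted from the present sample.

**Lemma 3.** *For every $k\ge1$,*

$$\Delta_k^T(g,f)\le C\,(1+\bar\Lambda/\varepsilon)\,\{\varepsilon+(ck)^{1/3}\}.$$

*Proof.* The claim is trivial if $ck\ge1$. Passing to complements adds at most one interval, and we may round the number of intervals up to a power of two. It therefore suffices to take $k=2^s$ with $3j\le s\le3\ell$, and to prove for $B\in\mathcal A_k^T$ that

$$g(B)-f(B)\le C\theta\eta,\qquad\text{where }\theta=1+\bar\Lambda/\varepsilon,\quad\eta=(ck)^{1/3}.$$

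Put $a=s-3j$ and $a'=3\ell-s$. Then $\eta=2^{-a'/3}$ and $\varepsilon=2^{-a/3}\eta$.

Let $x_m\le y_m$ be the endpoints of the disjoint intervals defining $B$, and put $B'=\bigcup_m(G(x_m),G(y_m))$. Then $g(B)=|B'|$ and $f(B)\ge P(B')$. Let $\mathcal I$ consist of the maximal intervals among the dyadic intervals of levels $s,\dots,3\ell$ contained in $B'$. There are at most $2k$ of each level, and the uncovered part of $B'$ has length at most $2ck\le2\eta$. Hence

$$g(B)-f(B)\le2\eta+\sum_{I\in\mathcal I}\delta_I. \tag{4.4}$$

First consider the levels $i\ge3j+4a$. By (3.1), $k\tau_i=2^{a-(i-3j)/4}\varepsilon$. By (4.2), these levels together contribute at most

$$\bar\Lambda+2k\sum_{i\ge3j+4a}\tau_i\le C\theta\varepsilon\le C\theta\eta. \tag{4.5}$$

For the remaining levels put $\nu=1+\min(4a,a')$. There are at most $\nu$ of them. Each has $w_i\le\nu$, and so $ES_i\le\nu\theta\varepsilon$. Since $2^i\ge k$ and $k/n=\eta^3/\varepsilon$,

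$$k\sigma_i\varepsilon\le\varepsilon\sqrt{k/n}+\varepsilon k/n=\eta^2(2^{-a/6}+2^{-a'/3}).$$

By (4.1), these levels together contribute at most

$$C\theta\eta\,\nu^2\,(2^{-a/3}+2^{-a/12}+2^{-a'/6})\le C\theta\eta. \tag{4.6}$$

Combining (4.4)–(4.6) proves the lemma. ∎

The following lemma converts such bounds into a bound on the risk.

**Lemma 4.** *Let $K\ge1$. Suppose that there is a random variable $Z\ge0$ with $EZ\le K\varepsilon_0$ such that, for all $j<\ell$ and $k\le1/c$,*

$$\Lambda_j\le K\{b_{k_j}(f)+\varepsilon_j\}+Z, \tag{4.7}$$

$$\|g_j-f\|\le K\Big[b_k(f)+\Big(1+\frac{\Lambda_j+Z}{\varepsilon_j}\Big)\{\varepsilon_j+(ck)^{1/3}\}\Big]. \tag{4.8}$$

*Then the rule (3.4) satisfies $r_c(f)\le123K^2W_c(f)$.*

*Proof.* Fix $k\le1/c$, and put $b=b_k(f)$ and $\eta=(ck)^{1/3}\ge\varepsilon_0$. If $J\ge1$ and $k_{J-1}\ge k$, then (3.4) and (4.7) give $\varepsilon_{J-1}<b+Z/K$. Otherwise $\varepsilon_J\le2\eta$. Hence

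$$E\varepsilon_J\le2(\eta+b+EZ/K)\le4(b+\eta),\qquad cEN\le6E\varepsilon_J\le24(b+\eta).$$

If $J<\ell$, then (3.4) and (4.8) give

$$\|g_J-f\|\le K\{b+3K(\varepsilon_J+\eta)+2\eta Z/\varepsilon_0\}.$$

This also holds when $J=\ell$, because $\varepsilon_\ell=1$. Thus $E\|g_J-f\|\le17K^2(b+\eta)$.

Finally, restricting the infimum in (1.2) to $k\le1/c$ increases it by a factor of at most $3$. Indeed, the omitted terms exceed $1$ and the first term is at most $3$. ∎

**Proof of Theorem 1.** We regard all stages as defined, whether or not they are reached. Write $\Delta_m=\Delta_m^T$. With $\kappa=4$, Condition C implies

$$\|g-h\|\le\kappa\{\Delta_{Dk}(g,h)+c\}\qquad(g,h\in\mathcal F_k,\ k\le1/c). \tag{4.9}$$

Put $\zeta_j=\Delta_{Dk_j}(\mu_j,f)$. For $h\in\mathcal F_{k_j}$, the choice of $g_j$ gives

$$\Delta_{Dk_j}(g_j,h)\le2\Delta_{Dk_j}(h,\mu_j)+\varepsilon_j\le\|f-h\|+2\zeta_j+\varepsilon_j.$$

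Since $c\le\varepsilon_j$, it follows that

$$\|g_j-f\|\le(1+\kappa)b_{k_j}(f)+2\kappa(\zeta_j+\varepsilon_j). \tag{4.10}$$

Next apply (4.9) to $g_j$ and $h\in\mathcal F_k$, with $m=\max(k,k_j)$ in place of $k$. This gives

$$\|g_j-f\|\le(1+\kappa)b_k(f)+\kappa\{\Delta_{Dm}(g_j,f)+c\}. \tag{4.11}$$

The class $\mathcal A^T_m$ has VC dimension at most $2m$. Hence $E\zeta_j\le C\varepsilon_j$, and also $\operatorname{Var}\zeta_j\le1/n_j$. Let $\bar\Lambda_j$ be $\bar\Lambda$ computed conditionally on $g_j$, and put

$$Z=\sum_{j<\ell}\{|\Lambda_j-\bar\Lambda_j|+2\kappa|\zeta_j-E\zeta_j|\}. \tag{4.12}$$

Since $n_j^{-1/2}=2^{-j/2}\varepsilon_0$, (4.3) gives $EZ\le C\varepsilon_0$. For a sufficiently large $K$ depending only on $D$, (4.7) follows from (4.3) and (4.10), and (4.8) follows from (4.11) and Lemma 3. Lemma 4 completes the proof. ∎

For Theorem 2 we need another lemma. Although $m$ overlapping boxes can cut space into about $m^p$ cells, $O(m)$ disjoint boxes suffice to detect the $L_1$ norm up to logarithmic factors.

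**Lemma 5.** *Let $u$ be a sum of $m$ functions $\pi1_R$, where $R$ is a bounded box and $\pi$ has degree at most $d$ in each variable. Put $q=\lceil\log_22m\rceil$. There is a family $\mathcal R$ of at most $4^pm$ disjoint boxes such that*

$$\|u\|\le(2q+2)^p(2d+1)^{3p}\sum_{R\in\mathcal R}\Big|\int_Ru\Big|.$$

*Proof.* In coordinate $r$, the endpoints of the boxes cut their convex hull into fewer than $2m$ intervals. Choose nested interval partitions of the hull, of levels $0,\dots,q$, leading from the trivial partition to this one, with each cell splitting into at most two. Let $\Pi_{r,i}$ be the orthogonal projection, in the variable $x_r$, onto piecewise polynomials of degree at most $d$ at level $i$. Put $\Pi_{r,-1}=0$, and let level $-1$ also be the trivial partition. Then

$$u=\sum_{\mathbf i\in\{0,\dots,q\}^p}\ \prod_{r=1}^p(\Pi_{r,i_r}-\Pi_{r,i_r-1})\,u.$$

Applied to a monomial of degree at most $d$ times the indicator of an interval, $\Pi_{r,i}-\Pi_{r,i-1}$ gives a function that vanishes outside at most two cells of level $i-1$. These cells depend only on the interval. So the term indexed by $\mathbf i$ vanishes outside at most $2^pm$ product cells of levels $i_r-1$.

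On the union of these cells, expand the product into $2^p$ projections. For each projection the union consists of at most $4^pm$ of its own cells. Consequently

$$\|u\|\le(2q+2)^p\sum_Q\|\Pi_Qu\|$$

for some family of at most $4^pm$ disjoint boxes $Q$, where $\Pi_Q$ is the polynomial projection on $Q$.

Let $P_\alpha$ be the tensor Legendre polynomials on $Q$, normalized to have maximum modulus $1$. Then

$$\|\Pi_Qu\|\le\sum_\alpha\prod_r(2\alpha_r+1)\Big|\int_QuP_\alpha\Big|.$$

A Legendre polynomial of degree $a$ has variation at most $2a$. It is therefore a signed mixture of interval indicators with total weight at most $2a+1$. Hence $|\int_QuP_\alpha|\le(2d+1)^p\max_R|\int_Ru|$, the maximum being over boxes $R\subset Q$. Choosing a maximizing box in each $Q$ proves the lemma. ∎

**Proof of Theorem 2.** Now let $\Delta_m(\mu,\nu)$ be the supremum of $|\mu(B)-\nu(B)|$ over unions $B$ of at most $m$ disjoint boxes. Condition P with $\epsilon=c$ and Lemma 5 give (4.9) with $\kappa=CL^{4p}$, after $D$ is replaced by $2\cdot4^pD$.

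Fit $g_j$ using this distance. Then (4.10) and (4.11) remain valid. Unions of $m$ boxes have VC dimension at most $Cm\log(2m)$ [3], so $E\zeta_j\le CL^{1/2}\varepsilon_j$.

To test $g=g_j$, divide each axis into $2^i$ intervals of equal marginal $g$-probability, for $i=0,\dots,3\ell$, using nested partitions. This gives $M=(3\ell+1)^p$ product partitions, indexed by $\mathbf i$. Number the cells of each, and define the ordering

$$T_{\mathbf i}(x)=(\text{number of the cell containing }x)+\Phi(x_1),$$

where $\Phi$ is the standard normal distribution function. Every cell is the inverse image of an interval. Use the statistic $\Lambda_j=\max_{\mathbf i}\Lambda(g_j,T_{\mathbf i})$, and put $\bar\Lambda_j=\max_{\mathbf i}\bar\Lambda(g_j,T_{\mathbf i})$. Then (4.3) holds with its second bound multiplied by $M$.

Each side of a box is a disjoint union of at most two intervals of each level and of parts of at most two intervals of the finest level. Hence a union of $m$ disjoint boxes is a disjoint union of at most $2^pm$ cells from each product partition and a remainder.

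The remainder lies in $E_1\cup\dots\cup E_p$, where $E_r$ is a union of at most $2m$ slabs, each of $g$-probability $c$. These slabs are cells of the partition with level $3\ell$ in coordinate $r$ and level $0$ in the others. Both $g(E_r)$ and $f(E_r)$ are therefore at most $2mc+\max_{\mathbf i}\Delta_{2m}^{T_{\mathbf i}}(g,f)$. It follows that

$$\Delta_m(g,f)\le2pmc+(M+p)\max_{\mathbf i}\Delta^{T_{\mathbf i}}_{2^pm}(g,f).$$

Since also $\Delta_m\le1$, Lemma 3 gives

$$\Delta_m(g_j,f)\le CM(1+\bar\Lambda_j/\varepsilon_j)\{\varepsilon_j+(cm)^{1/3}\}.$$

Define $Z$ by (4.12), so that $EZ\le C(M^{1/2}+\kappa)\varepsilon_0$. As in the proof of Theorem 1, the hypotheses of Lemma 4 hold, now with $K=CL^{5p}$. ∎

For Theorem 3 we hide $k$ thin components in the plane, one in each of $k$ directions. Components that are thin in a hidden direction were used in high dimension in [13]. The second moment method is Ingster's [16], and the summation over angles is as in Córdoba's estimate for the Kakeya maximal function [7].

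**Lemma 6.** *Let $f_0$ be the standard normal density on $\mathbb R^p$, $p\ge2$, and use the sieve of Theorem 3. For large $k$ there is a random density $f_\Theta$ such that, for every value of $\Theta$,*

$$\|f_\Theta-f_0\|\ge1/3,\qquad b_{2k}(f_\Theta)\le Ck^{-1/6}.$$

*Moreover, for a sufficiently small $\gamma>0$ and $n=\lfloor\gamma k/\log k\rfloor$, the total variation distance between $Ef_\Theta^{\otimes n}$ and $f_0^{\otimes n}$ tends to $0$ as $k\to\infty$.*

*Proof.* We may take $p=2$ and append independent standard normal coordinates. Let $\phi_\omega$ be the $N(0,\omega^2)$ density and $\phi=\phi_1$. Put $\omega=1/(20k)$ and $u_i=(\cos(\pi i/k),\sin(\pi i/k))$ for $i=1,\dots,k$. For $|t|\le1$ define the normal density

$$\varphi_{i,t}(x)=\phi_\omega(u_i\cdot x-t)\,\phi(u_i^\perp\cdot x).$$

Let $\Theta_1,\dots,\Theta_k$ be independent and uniform on $[-1,1]$, and put $\bar\varphi_i=E\varphi_{i,\Theta_i}$. The $N(0,1-\omega^2)$ density exceeds $1/6$ on $[-1,1]$, and its convolution with $\phi_\omega$ is $\phi$. Hence $\bar\varphi_i\le3f_0$, and we obtain a density by setting

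$$f_\Theta=f_*+\frac1{3k}\sum_i\varphi_{i,\Theta_i},\qquad f_*=f_0-\frac1{3k}\sum_i\bar\varphi_i\ge0.$$

*Separation.* The union of the strips $\{|u_i\cdot x-\Theta_i|\le\omega\}$ has $f_0$-probability at most $1/20$ and $f_\Theta$-probability at least $0.68/3$. Thus $\|f_\Theta-f_0\|\ge1/3$.

*Approximation.* We have $0\le f_*\le f_0$ and $\int|\nabla f_*|\le C$. Convolving $f_*$ with $N(0,h^2I)$ changes it by at most $Ch$ in $L_1$. Before convolving, move the mass in $[-R,R]^2$ to the nearest point of a square grid with at most $k$ points, and move the remaining mass to one grid point. This adds an error of at most $C\{R/(h\sqrt k)+R^{-2}\}$. Taking $R=1/h=k^{1/6}$ gives the bound on $b_{2k}$.

*Indistinguishability.* Let $\Theta'$ be an independent copy of $\Theta$, and put

$$Q_{ij}(t,t')=\int\frac{\varphi_{i,t}\varphi_{j,t'}}{f_0},\qquad \bar Q_{ij}(t,t')=\int\frac{(\varphi_{i,t}-\bar\varphi_i)(\varphi_{j,t'}-\bar\varphi_j)}{f_0}.$$

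The chi-square divergence of $Ef_\Theta^{\otimes n}$ from $f_0^{\otimes n}$ satisfies

$$1+\chi^2=E\Big(\int\frac{f_\Theta f_{\Theta'}}{f_0}\Big)^n\le E\exp\Big(\sum_iY_i\Big),\qquad Y_i=\frac n{9k^2}\sum_j\bar Q_{ij}(\Theta_i,\Theta_j'). \tag{4.13}$$

The function $v_t(y)=\phi_\omega(y-t)/\phi(y)$ satisfies $\int v_t\le C$ and $\sup v_t\le Ck$ for $|t|\le1$. Also

$$Q_{ij}(t,t')=E_{f_0}[v_t(u_i\cdot X)\,v_{t'}(u_j\cdot X)].$$

For $i\ne j$, the pair $(u_i\cdot X,u_j\cdot X)$ has density at most $m_{ij}=1/|\sin(\pi(i-j)/k)|$. Put $m_{ii}=k$. Then $0\le Q_{ij}\le Cm_{ij}$ for all $i,j$, and $\sum_jm_{ij}\le Ck\log k$.

Since $\bar\varphi_i\le3f_0$, the average of $Q_{ij}$ in either argument is at most $3$. Hence $|\bar Q_{ij}-Q_{ij}|\le6$, and

$$|\bar Q_{ij}|\le Cm_{ij},\qquad \sup_{t'}E\,\bar Q_{ij}(\Theta_i,t')^2\le Cm_{ij}. \tag{4.14}$$

Given $\Theta'$, the $Y_i$ are independent and centered. By (4.14), $|Y_i|\le Cn(\log k)/k\le1$ if $\gamma$ is small. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain

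$$E\Big[\exp\Big(\sum_iY_i\Big)\Big|\Theta'\Big]\le\exp\Big(\sum_iE[Y_i^2|\Theta']\Big)=\exp(|V|^2).$$

Here $|\cdot|$ is the norm of the Hilbert space $L_2([-1,1],dt/2)^k$, and

$$V=\sum_jV_j,\qquad V_j=\frac n{9k^2}\big(\bar Q_{ij}(\cdot,\Theta_j')\big)_{i\le k}.$$

The $V_j$ are independent and centered. By (4.14), $|V_j|^2\le\beta/k$, where $\beta=Cn^2k^{-2}\log k\to0$. Thus $E|V|\le\sqrt\beta$, and the bounded difference inequality gives $\Pr(|V|>\sqrt\beta+t)\le e^{-t^2/(2\beta)}$. Therefore

$$E\exp(|V|^2)\le e^{2\beta}/(1-4\beta)\to1.$$

By (4.13), $\chi^2\to0$, and the total variation distance tends to $0$ as well. ∎

**Proof of Theorem 3.** For the lower bound take $k=\lceil(L/c)^{3/4}\rceil$ in Lemma 6. Then $cn$ is of order $c^{1/4}L^{-1/4}$, and

$$W_c(f_0)\le c^{1/3},\qquad W_c(f_\Theta)\le Ck^{-1/6}+(2ck)^{1/3}\le Cc^{1/12}L^{1/4}. \tag{4.15}$$

Given any procedure, consider the event

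$$A=\{N\le n,\ \|\hat f-f_0\|\le1/6\}.$$

It is determined by the first $n$ observations and the auxiliary randomization.

If $\Pr_{f_0}(A)\le1/2$, then $r_c(f_0)\ge\frac12\min(cn,1/6)$. Otherwise, for small $c$, Lemma 6 gives a value of $\Theta$ with $\Pr_{f_\Theta}(A)\ge1/4$. On $A$ we have $\|\hat f-f_\Theta\|\ge1/6$, so $r_c(f_\Theta)\ge1/24$. In both cases (4.15) shows that the supremum of $r_c/W_c$ is at least $\gamma c^{-1/12}L^{-1/4}$.

For the upper bound we use the following theorem of Ashtiani et al. [2]. For all $k,\epsilon,\delta$, there is an estimator that uses $kp^2\epsilon^{-2}\operatorname{polylog}(kp/(\epsilon\delta))$ observations from an arbitrary $f$ and has error at most $Cb_k(f)+\epsilon$ with probability at least $1-\delta$.

Let $n=\lceil c^{-3/4}\rceil$. On one sample of size $n$, apply this theorem for each $k\le n$, with $\delta=1/n$ and $\epsilon=CL^C\sqrt{k/n}$. If $\epsilon\ge1$, use an arbitrary density instead. Then select among the $n$ candidates by minimum distance on a second sample of size $n$. The expected error is at most three times that of the best candidate plus $C\sqrt{(\log n)/n}$ [9, Ch. 6]. Hence, for every $k\geq1$,

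$$E\|\hat f-f\|\le Cb_k(f)+CL^C\min(1,\sqrt{k/n}).$$

Finally,

$$\min(1,\sqrt{k/n})\le(k/n)^{1/3}\le c^{-1/12}(ck)^{1/3},\qquad 2cn\le4c^{-1/12}(ck)^{1/3}.$$

Taking the infimum over $k$ proves the upper bound. ∎
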